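# RAMSG: HOW REMOTE MUST A GRADIENT OBSERVATION BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study RAMSG, a scheme that takes gradients $\eta_t$ steps ahead of a base point and scales its steps by the AMSGRAD preconditioner. NAMSG starts from the same idea, but replaces the observation point by a modified momentum. We show that this replacement changes the order of the regret on strongly convex losses. For any nondecreasing limits $\eta_t\le E_t$, the best worst-case regret over all preset step sizes and nonnegative momentum weights has the order

$$\log T+\min_{r\ge1}\Big\{r+\sum_{t=1}^T\frac1{r+E_t}\Big\}.$$

Thus no such tuning of NAMSG improves on $\sqrt T$, and step sizes $\alpha/t$ give it linear regret. Distances up to $\sqrt t$ do not improve the order, and no distance $o(t)$ gives logarithmic regret. With distances proportional to $t$, RAMSG has a data-dependent $O(\log T)$ bound for every constant $\beta_2$, with no assumption on how the preconditioner evolves.

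## 1 INTRODUCTION AND RELATED WORK

Nesterov's method (Nesterov, 1983) evaluates the gradient ahead of the current point (Sutskever et al., 2013). Implementations usually remove the second point by a change of variables, and adaptive methods attach a preconditioner afterwards.

The NAMSG paper (Anonymous; see also the later version, Chen et al., 2019) makes the distance to the observation point a free parameter. Its default values correspond to about 100 steps. Treating the coefficients as slowly varying, it passes from an *original form* with two points to a *concise form* with one, which is quasi-hyperbolic momentum (Ma & Yarats, 2019). It then adds the preconditioner $\hat v_t$ of AMSGRAD (Reddi et al., 2018).

For $\lambda$-strongly convex losses and step sizes $\alpha/t$, that paper states an $O(\log T)$ regret bound. The statement assumes that $\alpha\lambda$ exceeds a constant multiple of $t\hat v_{t,i}^{1/2}-(t-1)\hat v_{t-1,i}^{1/2}$ throughout the run. This cannot be checked in advance, and one late jump of $\hat v_t$ forces $\alpha$ to be of order $T$.

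Online gradient descent has logarithmic regret on strongly convex losses (Hazan et al., 2007), and this order is optimal (Takimoto & Warmuth, 2000; Abernethy et al., 2008). Among adaptive methods it is attained by SC-RMSPROP (Mukkamala & Hein, 2017) and SADAM (Wang et al., 2019; Alacaoglu et al., 2020). Both change the preconditioner, by removing the square root and letting $\beta_2$ tend to one. On the negative side, Yang et al. (2023) show that a scalar version of AMSGRAD can be arbitrarily slow under unbounded noise.

It is known that the forms of Nesterov's method cease to be equivalent when the coefficients vary (Gitman et al., 2019; Defazio et al., 2025). It is also known that changing step sizes can separate mirror descent from dual averaging when the Bregman diameter is unbounded (Orabona & Pál, 2018). Fang et al. (2020) close that gap by pulling the iterate toward the initial point. We know of no earlier result that relates the attainable regret to the observation distance.

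In this paper we keep the observation point and ask how far ahead it has to be. We answer with matching bounds for every nondecreasing limit on the distance. To our knowledge, the upper bound gives the first logarithmic regret for the unmodified AMSGRAD preconditioner under assumptions on the losses alone. The lower bound holds for one-dimensional squared losses with bounded gradients, and it allows any number of momentum buffers with arbitrary nonnegative preset weights.

## 2 THE RAMSG SCHEME

Operations on vectors are elementwise. The feasible set $\mathcal F\subset\mathbb R^d$ is compact and convex, with diameter $D_\infty$ in the maximum norm. For a positive vector $h$, let $\|x\|_h^2=\sum_ih_ix_i^2$, and let $\Pi_{\mathcal F,h}$ be the projection in this norm.

In round $t$ the method plays $x_t\in\mathcal F$ and receives $g_t=\nabla f_t(x_t)$. As in the NAMSG paper, the loss is charged where the gradient is observed, so the regret is

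$$R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal F}\sum_{t=1}^Tf_t(x).$$

Fix $\beta_2\in[0,1)$ and $\epsilon>0$. Starting from $v_0=0$ and $\hat v_0=\epsilon$, the preconditioner is

$$v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \hat v_t=\max(\hat v_{t-1},v_t),\qquad h_t=\sqrt{\hat v_t}.\tag{1}$$

Writing $N=1/(1-\beta_2)$, we have

$$h_{t-1}\le h_t,\qquad |g_t|\le\sqrt N\,h_t.\tag{2}$$

We denote the base point by $z_t$ and the observation point by $x_t$. The original form in the NAMSG paper is then

$$m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t,\qquad z_{t+1}=z_t-\alpha_tm_t,\qquad x_{t+1}=z_t-(1+\eta_t)\alpha_tm_t,\tag{3}$$

with $m_0=0$. NAMSG itself uses an observation factor $\mu_t$ in place of the distance $\eta_t$:

$$x_{t+1}=\Pi_{\mathcal F,h_t}\big(x_t-\alpha_t((1-\mu_t)m_t+\mu_tg_t)/h_t\big).\tag{4}$$

Algorithm 1, which we call remote AMSGRAD, applies the preconditioner directly to (3) and allows a general momentum.

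> **Algorithm 1** RAMSG
>
> **Input:** $x_1\in\mathcal F$, $\beta_2$, $\epsilon$, weights $c_{t,s}\ge0$ and distances $\eta_t\ge0$ for $1\le s\le t\le T$
>
> Set $z_1=x_1$. For $t=1,\dots,T$:
>
> 1. Observe $g_t=\nabla f_t(x_t)$ and update $h_t$ by (1).
> 2. $u_t=\sum_{s\le t}c_{t,s}g_s$.
> 3. $x_{t+1}=\Pi_{\mathcal F,h_t}\big(z_t-(1+\eta_t)u_t/h_t\big)$.
> 4. $z_{t+1}=z_t+(x_{t+1}-z_t)/(1+\eta_t)$.

We call $(c_{t,s},\eta_t)$ a *schedule*. It is fixed before the run, and may depend on $T$, $\beta_2$, $\epsilon$ and the problem constants.

The choice $u_t=\alpha_tm_t$ gives the preconditioned original form. It stores one vector more than NAMSG, and line 4 keeps the base point feasible without a second projection. The choice $\eta_t=0$ gives $z_t=x_t$. It includes AMSGRAD, and NAMSG with any $\alpha_t\ge0$ and $\beta_{1t},\mu_t\in[0,1]$.

## 3 AN ANALYSIS ON THE EFFECT OF THE OBSERVATION DISTANCE

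Take $\alpha>0$, $\mu\in(0,1]$, and averaging lengths with $n_1=1$ and $1<n_{t+1}\le n_t+1$. Consider the original form with

$$\beta_{1t}=1-\frac1{n_t},\qquad \eta_t=\mu(n_{t+1}-1),\qquad \alpha_t=\frac{\alpha}{1+\eta_t},\qquad u_t=\alpha_tm_t.\tag{5}$$

Line 3 becomes $x_{t+1}=\Pi_{\mathcal F,h_t}(z_t-\alpha m_t/h_t)$. Suppose that the projection is inactive. For $t\ge2$ we have

$$z_t-x_t=\eta_{t-1}\alpha_{t-1}m_{t-1}/h_{t-1},\qquad \eta_{t-1}(m_t-m_{t-1})=\mu(g_t-m_t).$$

These give the exact identity

$$x_{t+1}=x_t-\alpha_{t-1}\frac{(1-\mu)m_t+\mu g_t}{h_t}+\Big(1-\frac{h_{t-1}}{h_t}\Big)(z_t-x_t).\tag{6}$$

The first two terms are a NAMSG step. The last term moves the observation point back toward the base point whenever $h_t$ grows. It vanishes for constant $h_t$, so an analysis that freezes the preconditioner cannot detect it.

The following informal argument explains its role. The proofs are in the appendix.

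Suppose that a constant gradient moves the method a small distance $\delta$ in $\ell$ rounds. Because of the normalization, tiny gradients move it as fast as large ones. An adversary can therefore lead it a distance $\delta$ from the best point, while conceding a regret of only about $\ell\delta^2$. The adversary then switches to gradients of order one, and collects about $\ell\delta$ while the method returns. This attack produces regret of order $\ell$.

The switch makes $h_t$ jump, and the last term of (6) then undoes about $\eta_t$ rounds of movement at once. The attack still works when $\ell\gg\eta_t$. Hence a method with regret $r$ needs $\ell\lesssim r+\eta_t$ near time $t$. A method that reacts within $\ell$ rounds also pays about $1/\ell$ per round on pure noise. Together these suggest $r\gtrsim\sum_t1/(r+\eta_t)$.

## 4 CONVERGENCE ANALYSIS

We first bound the regret of the schedule (5). The curvature may differ between coordinates.

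**Theorem 1.** Let $\lambda_i,G_i>0$. Assume that for all $t$, $i$ and $x,y\in\mathcal F$,

$$f_t(y)\ge f_t(x)+\langle\nabla f_t(x),y-x\rangle+\frac12\sum_{j=1}^d\lambda_j(y_j-x_j)^2,\qquad |\partial_if_t(x)|\le G_i.$$

Run Algorithm 1 with the schedule (5), where $\epsilon\le\min_iG_i^2$ and $\alpha\ge\mu^{-2}\max_iG_i/\lambda_i$. Then

$$R_T\le\frac\alpha2\sum_{t=2}^T\frac1{n_t-1}\sum_{i=1}^d\frac{g_{t,i}^2}{h_{t,i}}+D_\infty\sqrt N\sum_{i=1}^dh_{T,i}.\tag{7}$$

The conditions on $\alpha$ and $\epsilon$ involve only constants of the loss class. No relation between $\beta_{1t}$ and $\beta_2$ is required.

**Corollary 1.** In Theorem 1 take $n_t=t$, so that $\eta_t=\mu t$. Then

$$R_T\le\sum_{i=1}^d\hat v_{T,i}^{1/2}\left(\frac\alpha2\log\Big(1+\frac{\sum_{t\le T}g_{t,i}^2}{\hat v_{T,i}}\Big)+2\alpha N+D_\infty\sqrt N\right).\tag{8}$$

By (2), each logarithm is at most $\log(1+NT)$, so the regret is $O(\log T)$.

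We now limit the distance. Let $\mathcal F=[-1,1]^d$ and $x_1=0$. Let $\mathcal C$ be the class of sequences of differentiable, 1-strongly convex losses with $\|\nabla f_t\|_\infty\le6$ on $\mathcal F$. For a sequence $E=(E_1,\dots,E_T)$, define

$$R_T^*(E)=\inf_{\text{schedules with }\eta_t\le E_t}\ \sup_{\mathcal C}R_T,\qquad \Psi_T(E)=\min_{r\ge1}\Big\{r+\sum_{t=1}^T\frac1{r+E_t}\Big\}.$$

**Theorem 2.** There are an absolute constant $C_1>0$ and a constant $C_2$ depending only on $\beta_2$ with the following property. For all $d,T\ge1$, all $0<\epsilon\le10^{-4}$, and all $0\le E_1\le\dots\le E_T$,

$$C_1\,d\,\big(\log T+\Psi_T(E+N)\big)\ \le\ R_T^*(E)\ \le\ C_2\,d\,\big(\log T+\Psi_T(E)\big).\tag{9}$$

The upper bound is attained with $u_t=\alpha_tm_t$. The lower bound uses only losses $\frac12\|x-y_t\|^2$, with targets $y_t\in[-5,5]^d$ fixed before the run.

Here $E+N$ is the sequence $(E_t+N)$. Since $r+E_t+N\le(1+N)(r+E_t)$, the two sides of (9) agree up to a factor that depends only on $\beta_2$. Some restriction on $\epsilon$ is necessary: for $\epsilon\ge36$ the preconditioner is constant on $\mathcal C$, and the scheme contains online gradient descent.

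**Corollary 2.** In the setting of Theorem 2, run NAMSG with any preset $\alpha_t\ge0$ and $\beta_{1t},\mu_t\in[0,1]$. Then

$$\sup_{\mathcal C}R_T\ge\frac{C_1d}2\min\{\sqrt T,\ T/N\}.$$

If $\alpha_t\le\alpha/t$ for all $t$, then also

$$\sup_{\mathcal C}R_T\ge d\Big(\frac{T}{20000(1+\alpha)}-23N\Big).\tag{10}$$

This does not contradict the conditional bound in the NAMSG paper. It shows that the hypothesis on $\hat v_t$ there cannot be removed by choosing a large constant $\alpha$.

For $n_t=t$, the step size in (6) is at most $\alpha/(\mu t)$. Thus the same coefficients give logarithmic regret in the original form and linear regret in the concise form.

## 5 EXAMPLES

### 5.1 LIMITS ON THE DISTANCE

For fixed $\beta_2$, Theorem 2 gives the following orders.

| Limit $E_t$ | Order of $R_T^*(E)/d$ |
|---|---|
| $0$, as in AMSGRAD and NAMSG | $\sqrt T$ |
| $E$, which may depend on $T$ | $\log T+\min\{\sqrt T,\ T/E\}$ |
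| $t^p$, for fixed $0\le p\le1/2$ | $\sqrt T$ |
| $t^p$, for fixed $1/2<p<1$ | $T^{1-p}$ |
| $\mu t$, for fixed $\mu>0$ | $\log T$ |

For the upper estimates, take $r=1$ or $r=\sqrt T$. For the lower estimates, distinguish $r\ge E_T$ from $r<E_T$ to obtain

$$\Psi_T(E)\ge\tfrac12\min\{\sqrt T,\ T/E_T\}.\tag{11}$$

If $E_t=o(t)$, then $R_T^*(E)/\log T\to\infty$. Indeed, either $r\ge T^{1/4}$, or $r+E_t=o(t)$ uniformly over $\sqrt T\le t\le T$.

### 5.2 UNEVENLY SCALED COORDINATES

Let $G=\max_iG_i$ and $\lambda=\min_i\lambda_i$. The bound of Alacaoglu et al. (2020) for SADAM, at its smallest admissible step size, has the leading term

$$\frac{G^2}{(1-\beta_1)\lambda}\sum_i\log\Big(1+\sum_tg_{t,i}^2/\epsilon\Big).$$

With $\mu=1$ and $\alpha=\max_iG_i/\lambda_i$, each logarithmic term in (8) is at most half of the corresponding term above. Our additive constant, however, grows with $N$.

The improvement can be much larger. If $G_i/\lambda_i$ is the same for all $i$, the coefficient of $\log T$ in (8) is at most $\sum_iG_i^2/(2\lambda_i)$. This is the coefficient for online gradient descent with a separately tuned step size in each coordinate. RAMSG attains it with the single parameter $\alpha$.

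## 6 CONCLUSIONS AND DISCUSSIONS

With a fixed preconditioner and no projection, remote observation can be rewritten as a change of momentum weights. With the AMSGRAD preconditioner, the observation distance determines the best attainable regret on strongly convex losses, and Theorem 2 gives its order.

These are worst-case results. We report no experiments and have not optimized the constants. The lower bound does not cover negative weights $c_{t,s}$, or schedules chosen from the data.

## REFERENCES

J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. In *COLT*, 2008.

K. Ahn, Z. Zhang, Y. Kook, and Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. In *ICML*, 2024.

A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher. A new regret analysis for Adam-type algorithms. In *ICML*, 2020.

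Anonymous. NAMSG: An efficient method for training neural networks. Submission under double-blind review.

Y. Chen et al. An adaptive remote stochastic gradient method for training neural networks. arXiv:1905.01422, 2019.

A. Cutkosky. Artificial constraints and hints for unbounded online learning. In *COLT*, 2019.

A. Defazio et al. The road less scheduled. In *NeurIPS*, 2024.

A. Defazio, K. Mishchenko, P. Raman, H.-J. M. Shi, and L. Xiao. Smoothing DiLoCo with primal averaging for faster training of LLMs. arXiv:2512.17131, 2025.

H. Fang, N. Harvey, V. Portella, and M. Friedlander. Online mirror descent and dual averaging: Keeping pace in the dynamic case. In *ICML*, 2020.

I. Gitman, H. Lang, P. Zhang, and L. Xiao. Understanding the role of momentum in stochastic gradient methods. In *NeurIPS*, 2019.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

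J. Ma and D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. In *ICLR*, 2019.

H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. In *COLT*, 2010.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27(2):372–376, 1983.

F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 716:50–69, 2018.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018.

I. Sutskever, J. Martens, G. Dahl, and G. Hinton. On the importance of initialization and momentum in deep learning. In *ICML*, 2013.

E. Takimoto and M. Warmuth. The minimax strategy for Gaussian density estimation. In *COLT*, 2000.

G. Wang, S. Lu, W. Tu, and L. Zhang. SAdam: A variant of Adam for strongly convex functions. arXiv:1905.02957, 2019.

J. Yang, X. Li, I. Fatkhullin, and N. He. Two sides of one coin: The limits of untuned SGD and the power of adaptive methods. arXiv:2305.12475, 2023.

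## A APPENDIX

### A.1 PROOF OF THEOREM 1

We use a follow-the-leader argument on quadratic models (Hazan et al., 2007; McMahan & Streeter, 2010). The new feature is that all earlier models are measured again in the current metric.

**The models.** Set $\tilde x_1=x_1$ and $\tilde x_t=n_tz_t-(n_t-1)z_{t-1}$ for $t\ge2$. Line 4 gives $x_t=z_t+\eta_{t-1}(z_t-z_{t-1})$, and hence

$$x_t=\mu\tilde x_t+(1-\mu)z_t.\tag{A1}$$

This is the interpolation used by schedule-free methods (Defazio et al., 2024).

Define $p_{t,t}=1/n_t$ and $p_{t,s}=(1-1/n_t)p_{t-1,s}$ for $s<t$. These weights are nonnegative, and

$$\sum_{s\le t}p_{t,s}=1,\qquad m_t=\sum_{s\le t}p_{t,s}g_s,\qquad z_t=\sum_{s\le t}p_{t,s}\tilde x_s.$$

Let

$$\Phi_t(x)=\sum_{s\le t}p_{t,s}\Big(\langle g_s,x-x_s\rangle+\frac1{2\alpha}\|x-\tilde x_s\|_{h_t}^2\Big).$$

Up to an additive constant, $\Phi_t(x)$ equals $\langle m_t,x\rangle+\|x-z_t\|_{h_t}^2/(2\alpha)$. Its minimizer over $\mathcal F$ is therefore $x_{t+1}$. Write $\Phi_t^*$ for the minimum.

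**One step.** For $t\ge2$ and $x\in\mathcal F$,

$$\begin{aligned}n_t\Phi_t(x)&\ge(n_t-1)\Phi_{t-1}(x)+\langle g_t,x-x_t\rangle\\&\ge(n_t-1)\Phi_{t-1}^*+\frac{n_t-1}{2\alpha}\|x-x_t\|_{h_{t-1}}^2+\langle g_t,x-x_t\rangle.\end{aligned}\tag{A2}$$

The first inequality uses $h_t\ge h_{t-1}$ and drops a nonnegative square. The second uses the optimality of $x_t$ for $\Phi_{t-1}$.

Following the clipping idea of Cutkosky (2019), split $g_t$ into $g_th_{t-1}/h_t$ and $g_t(h_t-h_{t-1})/h_t$. Complete the square for the first part, and apply (2) and the diameter bound to the second. This gives $n_t\Phi_t^*\ge(n_t-1)\Phi_{t-1}^*-e_t$, where

$$e_t=\frac{\alpha}{2(n_t-1)}\sum_i\frac{g_{t,i}^2}{h_{t,i}}+D_\infty\sqrt N\sum_i(h_{t,i}-h_{t-1,i}).$$

Also $\Phi_1^*\ge-e_1$, with $e_1=D_\infty\sqrt N\sum_ih_{1,i}$. By induction,

$$\Phi_t^*\ge-\sum_{s\le t}p_{t,s}e_s.\tag{A3}$$

**Removing the weights.** This step resembles the conversion of discounted regret in Ahn et al. (2024). Fix $x^*\in\mathcal F$ and set

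$$q_s=\langle g_s,x_s-x^*\rangle-\frac1{2\alpha}\|\tilde x_s-x^*\|_{h_T}^2-e_s,\qquad Q_t=\sum_{s\le t}p_{t,s}q_s.$$

By (A3) and $h_t\le h_T$, we have $Q_t\le0$ for all $t\le T$. Since $q_t=n_tQ_t-(n_t-1)Q_{t-1}$,

$$\sum_{t=1}^Tq_t=n_TQ_T+\sum_{t<T}(n_t+1-n_{t+1})Q_t\le0.\tag{A4}$$

**Using the curvature.** Fix a coordinate $i$, and put $a_t=\tilde x_{t,i}-x_i^*$ and $b_t=z_{t,i}-x_i^*$, with $b_0=0$. Then $a_t=n_tb_t-(n_t-1)b_{t-1}$, so

$$2a_tb_t\ge(n_t+1)b_t^2-(n_t-1)b_{t-1}^2.$$

Summing and using $n_{t+1}\le n_t+1$ gives $\sum_ta_tb_t\ge0$. By (A1),

$$\sum_t(x_{t,i}-x_i^*)^2=\sum_t\big(\mu a_t+(1-\mu)b_t\big)^2\ge\mu^2\sum_ta_t^2.$$

Since $h_{T,i}\le G_i\le\alpha\mu^2\lambda_i$, inequality (A4) yields

$$\sum_{t=1}^T\Big(\langle g_t,x_t-x^*\rangle-\frac12\sum_i\lambda_i(x_{t,i}-x_i^*)^2\Big)\le\sum_{t=1}^Te_t.$$

The left side is at least the regret against $x^*$, and the right side is the bound (7). ∎

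Corollary 1 and Theorem 2 use the following estimate.

**Lemma A1.** Fix a coordinate and omit its index. If $1\ge w_a\ge\dots\ge w_b\ge0$, then

$$\sum_{t=a}^bw_t\frac{g_t^2}{h_t}\le h_b\Big(\sum_{t=a}^bw_t+2N\Big).$$

*Proof.* By (1), $g_t^2=v_{t-1}+N(v_t-v_{t-1})$. The first term contributes at most $h_b\sum_tw_t$. The numbers $\omega_t=w_t/h_t$ are nonincreasing, and $0\le v_t\le h_t^2$. Summation by parts gives

$$\begin{aligned}\sum_{t=a}^b\omega_t(v_t-v_{t-1})&\le\omega_bh_b^2+\sum_{t=a}^{b-1}(\omega_t-\omega_{t+1})h_t^2\\&=\omega_ah_a^2+\sum_{t=a+1}^b\omega_t(h_t^2-h_{t-1}^2)\le h_a+2(h_b-h_a)\le2h_b.\qquad∎\end{aligned}$$

*Proof of Corollary 1.* Fix a coordinate, and let $S=\sum_tg_t^2/h_T^2$ and $M=\lfloor S\rfloor+1$. Split the sum $\sum_{t=2}^Tg_t^2/((t-1)h_t)$ at $t-1=M$.

By Lemma A1, the terms with $t-1\le M$ total at most $h_T(1+\log(1+S)+2N)$. By (2) and the Cauchy–Schwarz inequality, the others total at most $\sqrt N\,h_T\sqrt{S/M}\le\sqrt N\,h_T$. The whole sum is at most $h_T(\log(1+S)+4N)$, and (7) gives (8). ∎

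### A.2 PROOF OF THEOREM 2: THE UPPER BOUND

Let $r$ attain the minimum in $\Psi_T(E)$. The rounds with $E_t<r$ form an initial segment $\{1,\dots,\tau\}$, which may be empty. We bound the regret against a fixed $x^*$ on this segment and on the remaining rounds.

**Rounds $t\le\tau$.** Use $\eta_t=0$, $\beta_{1t}=0$ and $\alpha_t=1/r$. The projection is nonexpansive in its own norm, so

$$\langle g_t,x_t-x^*\rangle\le\frac r2\big(\|x_t-x^*\|_{h_t}^2-\|x_{t+1}-x^*\|_{h_t}^2\big)+\frac1{2r}\sum_i\frac{g_{t,i}^2}{h_{t,i}}.$$

Sum this using $h_{t-1}\le h_t\le6$, $D_\infty=2$ and Lemma A1. The regret on these rounds is at most $6d\,(2r+\tau/(2r)+N)$. Moreover, $\tau/(2r)\le\sum_t1/(r+E_t)$.

**Rounds $t=\tau+j$ with $j\ge1$.** We have $z_{\tau+1}=x_{\tau+1}$. Start the schedule (5) at this round, indexed by $j$, with

$$\mu=1,\qquad\alpha=6,\qquad n_1=1,\qquad n_{j+1}=\min\{n_j+1,\ 1+E_{\tau+j}\}.$$

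The first momentum coefficient is zero, so earlier gradients leave the momentum. Since $E_{\tau+j}\ge r\ge1$ is nondecreasing, $n_j$ is nondecreasing and $n_2=2$. The distances satisfy $\eta_{\tau+j}=n_{j+1}-1\le E_{\tau+j}$. Furthermore,

$$n_{j+1}-1=\min\Big\{j,\ \min_{1\le k\le j}(E_{\tau+k}+j-k)\Big\}\ge\min\{j/2,\ E_{\tau+\lceil j/2\rceil}\}.$$

It follows that

$$\Lambda:=\sum_{j=1}^{T-\tau-1}\frac1{n_{j+1}-1}\le2(1+\log T)+4\sum_{t=1}^T\frac1{r+E_t}.$$

The proof of Theorem 1 uses the preconditioner only through (2) and $h_{t,i}\le G_i$. It therefore applies to the preconditioner inherited from the first $\tau$ rounds. With Lemma A1, it bounds the remaining regret by $6d\,(3\Lambda+6N+2\sqrt N)$.

Adding the two bounds and using $\Psi_T(E)\ge1$ completes the proof. ∎

### A.3 PROOF OF THEOREM 2: THE LOWER BOUND

On the cube, the projection acts on each coordinate separately. It suffices to treat $d=1$ and repeat the same targets in every coordinate.

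Fix a schedule with $\eta_t\le E_t$. Let $R$ be the supremum of $R_T$ over losses $f_t(x)=\frac12(x-y_t)^2$ with $|y_t|\le5$. These sequences belong to $\mathcal C$. We use three observations.

**(a) Choosing gradients.** We may choose any $g_t\in[-4,4]$ after seeing $x_t$, by setting $y_t=x_t-g_t$. The method is deterministic, so the resulting targets can be fixed before the run. The regret in round $t$ against $x^*$ is

$$g_t(x_t-x^*)-\tfrac12(x_t-x^*)^2.\tag{A5}$$

**(b) Stopping early.** The regret of any initial segment against any $x^*\in\mathcal F$ is at most $R$. Indeed, continuing with $y_t=x^*$ adds only nonnegative terms.

**(c) Raising the preconditioner.** Let $B=\lceil N\rceil$, and suppose that all gradients satisfy $|g_t|\le4$. After $B$ consecutive gradients of absolute value 4, we have $v_t\ge16(1-\beta_2^B)\ge16(1-1/e)>9$, so $3\le h_t\le4$. Later gradients with $|g_t|\le3$ leave $h_t$ unchanged.

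Put $\delta=1/100$ and $\theta_t=1/(1+\eta_t)$. For an interval $I$ of rounds, let $k_t^I=\sum_{s\in I,\,s\le t}c_{t,s}$. Call $I$ *slow* if

$$\sum_{t\in I}\min\{k_t^I,\theta_t\}\le\delta.$$

The minimum with $\theta_t$ accounts for the projection. We deduce the bound from Lemmas A2–A4, which are proved below.

Let $L_\tau=\lfloor100R+16E_\tau+1100B\rfloor+1$. By Lemma A2, no interval of length $L_\tau$ in $\{1,\dots,\tau\}$ is slow.

If $2B\le2^k\le T$, the block $\{2^{k-1}+1,\dots,2^k\}$ contains $\lfloor2^{k-2}/L_{2^k}\rfloor$ disjoint intervals of length $2L_{2^k}$. None has a slow first half. Applying Lemma A3 to the intervals from all these blocks together gives

$$\sum_{k:\ 2B\le2^k\le T}\frac{2^k}{L_{2^k}}\le4\big(96\cdot401^2R+\log_2T\big).$$

The terms with $1\le2^k<2B$ total at most 1. Since $L_t$ is nondecreasing,

$$\sum_{t=1}^T\frac1{L_t}\le\sum_{k\ge0:\ 2^k\le T}\frac{2^k}{L_{2^k}}\le1+4\big(96\cdot401^2R+\log_2T\big).$$

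Set $r=64R$. Lemma A4 gives $r\ge\max\{1,\log T\}$. Also $L_t\le2201(r+E_t+N)$, because $B\le2N$. Therefore

$$\log T+r+\sum_{t=1}^T\frac1{r+E_t+N}$$

is at most an absolute constant times $R$. This is the lower bound in (9). ∎

**Lemma A2.** Let $\tau\le T$. Every slow interval in $\{1,\dots,\tau\}$ has length at most $100R+16E_\tau+1100B$.

*Proof.* Let $J=\{a,\dots,a+\ell-1\}$ be a longest slow interval in $\{1,\dots,\tau\}$. We may assume $\ell\ge B$. Write $E=E_\tau$ and $\Delta_t=z_{t+1}-z_t$, with $\Delta_0=\eta_0=0$. By lines 3 and 4,

$$\Delta_t=\text{the point of }[-\theta_t(1+z_t),\ \theta_t(1-z_t)]\text{ nearest to }-u_t/h_t,\qquad x_t=z_t+\eta_{t-1}\Delta_{t-1}.\tag{A6}$$

*Step 1: before $J$.* We construct nonpositive gradients for the rounds $t<a$, and a point $x^*\in\mathcal F$, such that

$$z_a-x^*=3\delta,\qquad\sum_{t<a}\big(f_t(x_t)-f_t(x^*)\big)\ge-\delta\ell-6\delta E.\tag{A7}$$

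If $a-1<6(\ell+1)$, use zero gradients and $x^*=-3\delta$. The method stays at zero. By (A5), the regret is at least $-12\ell\cdot\frac92\delta^2\ge-\delta\ell$.

Otherwise let $I$ consist of the $6(\ell+1)$ rounds just before $J$, and take $x^*=0$. Use zero gradients before $I$ and the gradient $-\sigma$ on $I$, where $0\le\sigma\le\sqrt\epsilon$. During these rounds $h_t=\sqrt\epsilon$ and $\Delta_t\ge0$.

For $\sigma=\sqrt\epsilon$, (A6) gives $\Delta_t=\min\{k_t^I,\theta_t(1-z_t)\}$ on $I$. Divide $I$ into six intervals of length $\ell+1$. None is slow, by the maximality of $\ell$. As the weights are nonnegative, $\sum_{t\in I}\min\{k_t^I,\theta_t\}>6\delta$. If $z_a\le1/2$, then $1-z_t\ge1/2$ throughout $I$, so $z_a>3\delta$. If $z_a>1/2$, the same conclusion is immediate.

For $\sigma=0$ we have $z_a=0$. By continuity, we can choose $\sigma$ so that $z_a=3\delta$. On $I$ we then have $0\le x_t\le3\delta+E\Delta_{t-1}$ and $\sum_{t\in I}\Delta_{t-1}\le3\delta$.

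The regret in round $t\in I$ is $-\chi(x_t)$, where $\chi(x)=\sigma x+x^2/2$ is increasing and 2-Lipschitz on $[0,1]$. Since $\sigma\le1/100$,

$$\sum_{t\in I}\chi(x_t)\le12\ell\big(3\sigma\delta+\tfrac92\delta^2\big)+6\delta E\le\delta\ell+6\delta E.$$

This proves (A7).

*Step 2: on $J$.* Use the gradient $-4$ in the first $B$ rounds of $J$, and the gradient $+3$ in the remaining rounds, which we call $J'$. By (A5), each of the first $B$ rounds has regret at least $-10$.

Let $\Delta_t^-=\max\{-\Delta_t,0\}$. Before $J'$ all gradients are nonpositive, so $\Delta_t^-=0$. On $J'$ we have $u_t\le3k_t^J$, and $h_t\ge3$ by (c). Thus (A6) gives $\Delta_t^-\le\min\{k_t^J,2\theta_t\}$. Because $J$ is slow,

$$\sum_{t<a+\ell}\Delta_t^-\le2\delta.$$

With (A6) and (A7), this gives $x_t-x^*\ge\delta-E\Delta_{t-1}^-$ on $J'$.

The regret in round $t\in J'$ is $\psi(x_t-x^*)$, where $\psi(w)=3w-w^2/2$. This function is increasing and 5-Lipschitz on $[-2,2]$, and $\psi(\delta)\ge2\delta$. Hence the regret on $J'$ is at least $2\delta(\ell-B)-10\delta E$.

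Adding the three contributions and using (b), we obtain $R\ge\delta\ell-16\delta E-11B$. This is the claim. ∎

**Lemma A3.** Suppose that $\{B+1,\dots,T\}$ contains $q$ disjoint intervals of even length whose first halves are not slow. Then $q\le96\cdot401^2R$.

*Proof.* Take $x^*=0$. In the first $B$ rounds, use $g_t=4$ if $x_t\ge0$ and $g_t=-4$ otherwise. By (A5), these rounds have nonnegative regret.

Afterwards let the targets be independent uniform signs $\xi_t$. Then $|g_t|\le2$, so by (c) $h_t$ equals a constant $h\in[3,4]$. The expected regret in each such round is $\frac12\mathbb Ex_t^2$.

Let $W$ be one of the given intervals, let $2L$ be its length, and let $I$ be its first half. Condition on all targets before $W$. Let $x'=(x_t')_{t\in W}$ be the trajectory from the same state and with the same targets, with $h$ held fixed and the projection omitted. The two trajectories agree until the first round with $|x_t'|>1$, and in that round $|x_t|=1$. Hence

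$$\sum_{t\in W}x_t^2\ge\min\{1,\|x'\|^2\}.\tag{A8}$$

Unrolling the update gives $x'=b-K(x'-\xi)$. Here $b$ is fixed by the conditioning, $\xi=(\xi_t)_{t\in W}$, and $K$ is strictly lower triangular with

$$K_{t,s}=\frac1h\Big(\sum_{j=s}^{t-1}c_{j,s}+\eta_{t-1}c_{t-1,s}\Big),\qquad s<t.$$

For each of the $L$ rounds $t$ in the second half of $W$,

$$\sum_{s\in I}K_{t,s}\ge\frac14\sum_{j\in I}k_j^I>\frac\delta4.$$

The Cauchy–Schwarz inequality then gives the Frobenius norm bound $\|K\|_F\ge\delta/4=1/400$.

Write $x'=b'+A\xi$, where $A=(\mathrm{Id}+K)^{-1}K$. From $K=(\mathrm{Id}+K)A$ we obtain

$$\|A\|_F\ge\frac{\|K\|_F}{1+\|K\|_F}\ge\frac1{401}.$$

The variable $Z=\|A\xi\|^2$ satisfies $\mathbb EZ=\|A\|_F^2$ and

$$\mathbb EZ^2=\|A\|_F^4+2\sum_{s\ne t}(A^\top A)_{s,t}^2\le3\|A\|_F^4.$$

The Paley–Zygmund inequality, $\Pr(Z\ge\frac12\mathbb EZ)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$, shows that $Z\ge\frac12\|A\|_F^2$ with probability at least $1/12$.

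At least one of $\|b'+A\xi\|$ and $\|b'-A\xi\|$ is at least $\|A\xi\|$. Since $\xi$ is symmetric, $\|x'\|^2\ge1/(2\cdot401^2)$ with probability at least $1/24$. By (A8), the expected regret on $W$ is at least $1/(96\cdot401^2)$.

All other rounds have nonnegative expected regret, and the expected total is at most $R$. Summing over the $q$ intervals proves the claim. ∎

The last lemma is the classical logarithmic lower bound (Takimoto & Warmuth, 2000; Abernethy et al., 2008). We include a proof for our loss class.

**Lemma A4.** $R\ge\frac1{64}\sum_{t=1}^T1/t$.

*Proof.* Let $\bar y_t$ be the mean of the first $t$ targets, with $\bar y_0=0$. Take $y_t=\bar y_{t-1}+\sigma_t\xi_t$, where the $\xi_t$ are independent uniform signs. Set $\sigma_t=1/4$ if $|\bar y_{t-1}|\le1/2$, and $\sigma_t=0$ otherwise. All targets lie in $[-3/4,3/4]$, so $\bar y_T\in\mathcal F$.

Since $\bar y_t=\bar y_{t-1}+\sigma_t\xi_t/t$, we have $\mathbb E\bar y_t^2\le1/8$. Chebyshev's inequality gives $\mathbb E\sigma_t^2\ge1/32$.

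The method has $\mathbb E(x_t-y_t)^2\ge\mathbb E\sigma_t^2$, whereas $\sum_t(y_t-\bar y_T)^2=\sum_t(1-1/t)\sigma_t^2$. The expected regret is therefore at least $\sum_t\mathbb E\sigma_t^2/(2t)$. ∎

### A.4 PROOF OF COROLLARY 2

NAMSG is Algorithm 1 with $\eta_t=0$ and nonnegative weights satisfying $\sum_sc_{t,s}\le\alpha_t$. The first claim follows from (9) with $E=0$, and from (11) applied to the constant sequence $N$.

Now suppose that $\alpha_t\le\alpha/t$, and let $\ell=\lfloor T/(200(1+\alpha))\rfloor$. If $\ell=0$, the right side of (10) is negative and there is nothing to prove. Otherwise let $J$ consist of the last $\ell$ rounds. These all satisfy $t>T/2$, so

$$\sum_{t\in J}k_t^J\le2\alpha\ell/T\le\delta.$$

Thus $J$ is slow. Lemma A2 gives

$$R\ge\frac\ell{100}-11B\ge\frac T{20000(1+\alpha)}-23N.$$

Repeating the targets in all $d$ coordinates proves (10). ∎
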